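# ON THE OPTIMAL INVARIANT BALL AND THE CONVERGENCE RADIUS OF THE KING–WERNER METHOD UNDER A GAMMA-TYPE CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the King–Werner method near a nondegenerate zero of a thrice differentiable operator between Banach spaces that satisfies a gamma-type condition. The largest ball about the zero that retains both sequences of iterates, for all such operators and all starting pairs in it, has radius $0.1918\ldots/\gamma$. The corresponding optimal radius is found for a general class of power series majorants. If the auxiliary iterates may leave the ball, the method converges with radius $0.208/\gamma$, and this constant cannot be raised to $0.212$. We also find the best constant in a Smale-type $\gamma$-theorem for the method. For analytic operators with majorized Taylor coefficients, one explicit operator on an $\ell_1$ space attains the worst error at every step and determines the exact convergence radius. The radius $0.2324\ldots/\gamma$ stated by Argyros and Hilout is shown to be incorrect.

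**AMS Subject Classification.** 65J15, 65H10, 47J25, 49M15.

**Key Words.** Banach space, King–Werner method, local convergence, gamma-type condition, optimal radius, extremal operator.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:D\subseteq X\to Y$ be Fréchet differentiable. We ask how close to a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

the points $x_0,y_0$ must be for the iteration

$$z_n=\frac{x_n+y_n}{2},\qquad x_{n+1}=x_n-F'(z_n)^{-1}F(x_n),\qquad y_{n+1}=x_{n+1}-F'(z_n)^{-1}F(x_{n+1}) \tag{1.2}$$

to converge to $x^*$.

The idea behind (1.2) is that $y_n$ predicts $x^*$, so that $F'(z_n)$ approximates the mean of $F'$ over the segment from $x_n$ to $x^*$. Like Newton's method, it uses one new value of $F$ and one of $F'$ per step. Nothing is evaluated at $y_n$.

The method is due to King [9]. Werner [12] studied it in Banach spaces and proved the R-order $1+\sqrt2$. Later analyses, under Lipschitz-type hypotheses, include [2], [3], [8]. For Newton's method, optimal radii under majorant conditions are known [7], [10]. In terms of Smale's $\gamma$, Newton's radius is $(5-\sqrt{17})/(4\gamma)$, and the constant in Smale's $\gamma$-theorem is $(3-\sqrt7)/2$ [4], [10]. We know of no optimal radius for (1.2).

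The closest work is by Argyros and Hilout [1, Theorem 2.3]. They use a third-order form of the $\gamma$-condition of Wang and Han [11]. Their theorem states that $x_n,y_n$ remain in the ball of radius

$$r^*=\frac{5-\sqrt{13}}{6\gamma}=\frac{0.2324\ldots}{\gamma} \tag{1.3}$$

about $x^*$, and converge to $x^*$, whenever $x_0,y_0$ lie in that ball. This is false, even on the real line (Example 2.10), so the radii below are necessarily smaller than (1.3). The formula for $y_{n+1}$ is misprinted in [1], with $x_n$ as its first term; the proof there uses (1.2). The counterexample refutes both readings.

Under the hypotheses of [1] we prove the following.

1. The optimal radius of a ball that retains $x_n$ and $y_n$ is $r_I=0.1918\ldots/\gamma$, and the method converges in it. The result extends to other power series majorants (Theorem 2.5).
2. Convergence persists beyond $r_I$, up to $0.208/\gamma$, with explicit error bounds of order $1+\sqrt2$. If the hypotheses are imposed only on the ball of starting points, $0.208$ cannot be replaced by $0.212$ (Theorem 2.6).
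3. The best constant in the analogue of Smale's $\gamma$-theorem is $0.1716\ldots$ (Corollary 2.7).

For analytic operators with majorized Taylor coefficients, we also identify the exact worst-case errors at all steps and the exact convergence radius (Theorem 2.8). That radius is obtained as a limit, not in closed form. For the larger class in item 2, the convergence radius is determined only to within two percent.

The main tools are an identity for $z_{n+1}$ that retains a cancellation between $x_{n+1}$ and $y_{n+1}$, and two extremal operators. The second of these is built from rooted trees. Tree expansions are classical in numerical analysis [5], and were applied to the scalar Newton method in [6].

## 2. Local convergence analysis of the King–Werner method (1.2)

Fix a series

$$g(t)=\sum_{k\ge2}c_kt^k,\qquad c_k\ge0,$$

with radius of convergence $R_g$, and assume that $g'(r_0)=1$ for some $r_0\in(0,R_g)$. Put $h(t)=g(t)-c_2t^2$ and

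$$W(r)=rg'(r)-2rg'(r/2)+g(r)=\sum_{k\ge2}c_k\,(k+1-k2^{2-k})\,r^k. \tag{2.1}$$

The *$\gamma$-case* is

$$g(t)=\frac{\gamma t^2}{1-\gamma t},\qquad R_g=\frac1\gamma,\qquad r_0=\Big(1-\frac1{\sqrt2}\Big)\frac1\gamma=\frac{0.2928\ldots}{\gamma}.$$

Open balls are denoted by $U(x,R)$.

**Definition 2.1.** *Let $0<R\le R_g$, $U(x^*,R)\subseteq D$, $F(x^*)=0$ and $F'(x^*)^{-1}\in L(Y,X)$.*

*(i) $F$ satisfies the $g$-conditions on $U(x^*,R)$ if it is three times Fréchet differentiable there and, for all $x$ in this ball,*

$$\|F'(x^*)^{-1}F''(x^*)\|\le g''(0),\qquad \|F'(x^*)^{-1}F'''(x)\|\le g'''(\|x-x^*\|). \tag{2.2}$$

*(ii) $F$ satisfies the analytic $g$-conditions on $U(x^*,R)$ if it is the sum of its Taylor series at $x^*$ on this ball, and $\|F'(x^*)^{-1}F^{(k)}(x^*)\|\le k!\,c_k$ for all $k\ge2$.*

Termwise differentiation shows that (ii) implies (i). In the $\gamma$-case, (ii) is Smale's hypothesis, and (i) is the hypothesis of [1] (where $F'''(x)$ is misprinted as $F'''(x^*)$).

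We call (1.2) *well defined in $U(x^*,R)$ up to index $N$* if $x_n,z_n\in U(x^*,R)$ and $F'(z_n)$ is invertible for $0\le n\le N$. We call it *well defined in $U(x^*,R)$* if this holds for every $N$. Throughout,

$$\delta=\max\{\|x_0-x^*\|,\|y_0-x^*\|\},\qquad p_{-1}=0,\quad p_0=1,\quad p_{n+1}=2p_n+p_{n-1}.$$

Thus $p_0,p_1,p_2,p_3,\ldots=1,2,5,12,\ldots$, and $p_n$ grows like $(1+\sqrt2)^n$.

The method is unchanged when $F$ is replaced by $F'(x^*)^{-1}F$. In the lemmas and proofs we therefore take $x^*=0$ and write

$$F=I-G,\qquad G(0)=0,\quad G'(0)=0,\qquad A=\tfrac12G''(0),\qquad H(x)=G(x)-A(x,x).$$

In the $\gamma$-case, passing to $\gamma F(\cdot/\gamma)$ lets us also take $\gamma=1$.

**Lemma 2.2.** *Under the $g$-conditions on $U(0,R)$, every $x$ in this ball satisfies*

$$\|G^{(j)}(x)\|\le g^{(j)}(\|x\|),\qquad \|H^{(j)}(x)\|\le h^{(j)}(\|x\|)\qquad(0\le j\le3). \tag{2.3}$$

*If $x$ and $z=(x+y)/2$ lie in $U(0,R)$, then $v=G'(z)x-G(x)$ satisfies*

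$$\|v\|\le c_2\|x\|\,\|y\|+\|x\|\,h'(\|z\|)+h(\|x\|). \tag{2.4}$$

*If $\|x\|,\|y\|\le r<R$, then also*

$$\|v\|\le W(r). \tag{2.5}$$

**Proof.** We have $H'''=G'''$, and $H,H',H''$ vanish at $0$. Repeated use of the mean value inequality on $[0,x]$ gives the bounds for $H$. Those for $G$ follow from $\|A\|\le c_2$.

Since $2A(z,x)-A(x,x)=A(x,y)$, we have $v=A(x,y)+H'(z)x-H(x)$. This gives (2.4).

For (2.5), split $v$ at $x/2$, as in [1]:

$$v=[G'(z)-G'(x/2)]x+[G'(x/2)x-G(x)].$$

Integration along $x/2+\theta y/2$, $0\le\theta\le1$, bounds the first term by $r[g'(r)-g'(r/2)]$. For the second term, set

$$\varphi(\theta)=G\big(\tfrac{1+\theta}2x\big)-G\big(\tfrac{1-\theta}2x\big)-\theta\,G'(x/2)x,$$

and define $\psi$ in the same way with $g,r$ in place of $G,x$. Both functions vanish at $0$ together with their first two derivatives, and $\|\varphi'''\|\le\psi'''$ on $[0,1]$. Hence $\|\varphi(1)\|\le\psi(1)=g(r)-rg'(r/2)$. The two bounds add up to $W(r)$. $\diamond$

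Given nonnegative numbers $u_0,w_0$, define

$$\begin{aligned}
b_n&=g'(u_n),\qquad s_{n+1}=\frac{w_n}{1-b_n},\qquad t_{n+1}=\frac{b_ns_{n+1}+g(s_{n+1})}{1-b_n},\\
u_{n+1}&=\frac12\Big(w_n+\frac{b_n^2s_{n+1}+g(s_{n+1})}{1-b_n}\Big)=\frac{w_n+t_{n+1}-b_ns_{n+1}}2,\\
w_{n+1}&=c_2s_{n+1}t_{n+1}+s_{n+1}h'(u_{n+1})+h(s_{n+1}),
\end{aligned} \tag{2.6}$$

as long as $u_n<r_0$ and $s_{n+1}<R_g$. All these quantities are nondecreasing functions of $u_n$ and $w_n$. For finite $R$, call $(u_0,w_0)$ *$R$-admissible* if the recursion never stops and $u_n,s_{n+1}\le R$ for all $n\ge0$. A pair lying componentwise below an $R$-admissible pair is $R$-admissible.

When $(u_0,w_0)=(r,W(r))$, we write $s_n(r)$, $t_n(r)$, and so on. In particular,

$$s_1(r)=\frac{W(r)}{1-g'(r)},\qquad t_1(r)=\frac{g'(r)s_1(r)+g(s_1(r))}{1-g'(r)}.$$

The function $s_1(r)/r$ increases strictly from $0$ to $\infty$ on $(0,r_0)$. Let $\bar r$ be the point where it equals $1$. On $(0,\bar r]$ the function $t_1(r)/r$ increases strictly from $0$. Moreover $t_1(\bar r)>\bar r$, because $\bar rg'(\bar r)+g(\bar r)>W(\bar r)$. So there are unique $r_I,r_S\in(0,\bar r)$ with

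$$t_1(r_I)=r_I,\qquad s_1(r_S)=r_S/2. \tag{2.7}$$

In the $\gamma$-case, $\gamma r_I=0.1918\ldots$ and $\gamma r_S=0.1716\ldots$.

With $B_n=G'(z_n)$ and $v_n=B_nx_n-G(x_n)$, the method yields the identities

$$\begin{aligned}
x_{n+1}&=-(I-B_n)^{-1}v_n,\\
y_{n+1}&=(I-B_n)^{-1}[G(x_{n+1})-B_nx_{n+1}],\\
2z_{n+1}&=-v_n+(I-B_n)^{-1}[G(x_{n+1})-B_n^2x_{n+1}].
\end{aligned} \tag{2.8}$$

The first two restate (1.2). The third follows by adding $x_{n+1}=-v_n+B_nx_{n+1}$ to the second.

**Lemma 2.3.** *Assume the $g$-conditions on $U(0,R)$. Let $(u_0,w_0)$ be $R$-admissible, and let $0\le\lambda<1$. Suppose that at some index $k$,*

$$x_k\in U(0,R),\qquad \|z_k\|\le\lambda^{p_k}u_0,\qquad \|v_k\|\le\lambda^{p_{k+1}}w_0.$$

*Then (1.2) is well defined in $U(0,R)$ from index $k$ on. For $n=k+j$ with $j\ge1$,*

$$\|x_n\|\le\lambda^{p_n}s_j,\quad \|y_n\|\le\lambda^{p_n+p_{n-1}}t_j,\quad \|z_n\|\le\lambda^{p_n}u_j,\quad \|v_n\|\le\lambda^{p_{n+1}}w_j. \tag{2.9}$$

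*If $(u_0,w_0)=(r,W(r))$ and $\delta<r$, the hypothesis holds with $k=0$ and $\lambda=\delta/r$.*

**Proof.** We use the following fact: a power series $\phi$ with nonnegative coefficients and no terms of degree below $m$ satisfies $\phi(\mu t)\le\mu^m\phi(t)$ for $0\le\mu\le1$.

Suppose that $x_n\in U(0,R)$ and that the bounds on $z_n$ and $v_n$ hold for some $j\ge0$. Then $z_n\in U(0,R)$ and $\|B_n\|\le\lambda^{p_n}b_j<1$, so $\|(I-B_n)^{-1}\|\le(1-b_j)^{-1}$. The first identity in (2.8) gives

$$\|x_{n+1}\|\le\lambda^{p_{n+1}}s_{j+1}<R,\qquad\text{hence}\qquad \|G(x_{n+1})\|\le\lambda^{2p_{n+1}}g(s_{j+1}).$$

The other two identities now give the bounds on $y_{n+1}$ and $z_{n+1}$. By (2.4),

$$\|v_{n+1}\|\le\lambda^{2p_{n+1}+p_n}c_2s_{j+1}t_{j+1}+\lambda^{3p_{n+1}}\big[s_{j+1}h'(u_{j+1})+h(s_{j+1})\big]\le\lambda^{p_{n+2}}w_{j+1}.$$

This completes the induction. The last assertion follows from (2.5), since $W(\lambda r)\le\lambda^2W(r)$. $\diamond$

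The three first-step bounds are attained simultaneously in dimension five. Give $\mathbb R^5$ the $\ell_1$ norm and its standard basis $e_1,\dots,e_5$. Let $\widehat F=I-\widehat G$, where

$$\begin{aligned}
\widehat G(\xi)={}&\big[2g(\xi_1)-g(\xi_1+\xi_2)\big]e_3+g'(\xi_1+\xi_2)(\xi_3+\xi_4-\xi_5)\,e_4\\
&+\big[g(\xi_3+\xi_4)+g(\xi_3-\xi_4+\xi_5)-g(\xi_3-\xi_4)\big]e_5.
\end{aligned} \tag{2.10}$$

**Lemma 2.4.** *The operator $\widehat F$ satisfies the analytic $g$-conditions on $U(0,R_g)$. If $0<r<r_0$, $s_1(r)<R_g$, $x_0=re_1$ and $y_0=re_2$, then*

$$\|x_1\|=s_1(r),\qquad\|y_1\|=t_1(r),\qquad\|z_1\|=u_1(r).$$

**Proof.** The norm of a multilinear map on $\ell_1$ is its largest norm on tuples of basis vectors. It therefore suffices to show that each partial derivative of $\widehat G$ of order $k\ge2$ at $0$ has norm at most $k!c_k$. There are three cases.

- If only $\xi_1,\xi_2$ are involved, the derivative is $\pm k!c_ke_3$.
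- If variables from both $\{\xi_1,\xi_2\}$ and $\{\xi_3,\xi_4,\xi_5\}$ are involved, it is $0$ or $\pm k!c_ke_4$.
- If only $\xi_3,\xi_4,\xi_5$ are involved, it is $\pm k!c_ke_5$. Indeed, when $\xi_5$ occurs, only the middle term of the last bracket contributes. Otherwise the last two terms cancel.

Write $b=g'(r)$, $w=W(r)$, and $s,t,u$ for $s_1(r),t_1(r),u_1(r)$. Note that $w+bs=s$. At $z_0=(r/2,r/2,0,0,0)$ we have

$$B_0e_1=[2g'(r/2)-b]e_3,\qquad B_0e_3=B_0e_4=be_4,\qquad B_0e_5=-be_4.$$

Hence $v_0=-we_3$, and (2.8) gives

$$x_1=we_3+bs\,e_4,\qquad \widehat G(x_1)=g(s)e_5,\qquad y_1=(g(s)-t)e_4+g(s)e_5. \tag{2.11}$$

Since $t\ge bs+g(s)$, the norms of $x_1,y_1,z_1$ are $s$, $t$ and $(w+t-bs)/2=u$. $\diamond$

Our first theorem gives the optimal invariant ball.

**Theorem 2.5.** *Let $F$ satisfy the $g$-conditions on $U(x^*,r_I)$, and let $x_0,y_0\in U(x^*,r_I)$. Then (1.2) is well defined, and $x_n,y_n$ stay in $U(x^*,r_I)$. They converge to $x^*$, which is the only zero of $F$ in this ball. With $\lambda=\delta/r_I$,*

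$$\|x_n-x^*\|\le\lambda^{p_n}r_I,\qquad \|y_n-x^*\|\le\lambda^{p_n+p_{n-1}}r_I\qquad(n\ge0). \tag{2.12}$$

*The radius is optimal: for every finite $r\in(r_I,R_g]$, there are $x_0,y_0\in U(0,r)$ for which the iterate $x_1$ or $y_1$ of $\widehat F$ lies outside $U(0,r)$.*

**Proof.** Put $r=r_I$, $b=g'(r)$ and $s=s_1(r)<r$. Since $g(s)\le g(r)\le rb/2$, the equation $t_1(r)=r$ gives

$$r(1-b)=bs+g(s)\le\tfrac32rb.$$

Thus $b\ge2/5$, and $u_1=\frac12[r+(1-2b)s]\le3r/5$. Consequently

$$w_1\le c_2r^2+\sum_{k\ge3}c_k\big[k(3/5)^{k-1}+1\big]r^k\le W(r),$$

because $(3/5)^{k-1}+2^{2-k}<1$ for $k\ge3$.

So $u_1\le u_0$ and $w_1\le w_0$. By monotonicity, the sequences in (2.6) are defined for all $n$ and are nonincreasing. In particular $s_n,t_n,u_n\le r$. Lemma 2.3 now gives well-definedness and (2.12). A zero $x\in U(0,r_I)$ satisfies $\|x\|=\|G(x)\|\le g(\|x\|)\le\|x\|/2$, so $x=0$.

For optimality, first let $r_I<r\le\bar r$. Then $t_1(r')>r$ for $r'<r$ close to $r$. Next let $r>\bar r$. Then $s_1(r')>r$ for $r'$ below and close to $\min\{r,r_0\}$. In both cases start from $r'e_1,r'e_2$ and use (2.11). The formula for $x_1$ there needs only $r'<r_0$. $\diamond$

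Thus no argument that keeps $x_n$ and $y_n$ in the starting ball can give a radius above $r_I$ for this class. Lemma 2.3 does not require $y_n$ to stay in the ball, and so it reaches further.

**Theorem 2.6.** *Consider the $\gamma$-case.*

*(a) Let $F$ satisfy the $g$-conditions on $U(x^*,0.208/\gamma)$, and let $x_0,y_0$ lie in this ball. Then (1.2) is well defined in this ball. With $\lambda=\gamma\delta/0.208<1$,*

$$\|x_n-x^*\|\le\frac{0.208}\gamma\,\lambda^{p_n},\qquad \|y_n-x^*\|\le\frac{0.382}\gamma\,\lambda^{p_n+p_{n-1}}\qquad(n\ge0). \tag{2.13}$$

*(b) If $0.212\le\gamma R\le1$, there are $x_0,y_0\in U(0,R)$ for which (1.2), applied to $\widehat F$, is not well defined in $U(0,R)$.*

*(c) There are $x_0,y_0\in U(0,0.216/\gamma)$ for which (1.2), applied to $\widehat F$, is not well defined even in $U(0,1/\gamma)$.*

**Proof.** Let $\gamma=1$. Then $g'(t)=(1-t)^{-2}-1$, $h(t)=tg(t)$ and $h'(t)=g'(t)-2t$.

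(a) The table gives upper bounds for (2.6) at $r=0.208$. Each entry is computed from the preceding entries, using the first expression for $u_{n+1}$, and is rounded upward.

| $n$ | $s_n$ | $t_n$ | $u_n$ | $b_n$ | $w_n$ |
|---|---|---|---|---|---|
| 0 | | | 0.2080 | 0.5943 | 0.0761 |
| 1 | 0.1876 | 0.3816 | 0.1732 | 0.4629 | 0.1016 |
| 2 | 0.1892 | 0.2453 | 0.1297 | 0.3203 | 0.0663 |

The recursion maps the pair $(0.1732,\,0.1016)$ below itself. By monotonicity,

$$s_n\le0.1892,\qquad t_n\le0.3816,\qquad u_n\le0.1732\qquad(n\ge1).$$

So $(0.208,W(0.208))$ is $0.208$-admissible, and Lemma 2.3 applies.

(b), (c) Start from $re_1,re_2$ with $0<r\le0.216$, and keep the notation of (2.11). At $z_1$, the forms $\xi_3+\xi_4$, $\xi_3-\xi_4$ and $\xi_3-\xi_4+\xi_5$ take the values

$$m=\tfrac12(s+g(s)-t),\qquad l=u-\tfrac12g(s),\qquad u,$$

respectively. Direct evaluation gives, to six decimals:

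| $r$ | $b$ | $s$ | $t$ | $u$ | $m$ | $l$ |
|---|---|---|---|---|---|---|
| 0.212 | 0.610451 | 0.205223 | 0.457634 | 0.206150 | −0.099709 | 0.179654 |
| 0.216 | 0.626926 | 0.225112 | 0.553580 | 0.248217 | −0.131535 | 0.215519 |

By monotonicity, $s<1$ and $u<r_0$ for all $r\le0.216$. From (2.10),

$$B_1e_5=g'(u)e_5,\qquad B_1x_1=\big[sg'(m)+(1-2b)s\,(g'(u)-g'(l))\big]e_5.$$

Hence $x_2=\alpha(r)e_5$ and, provided $|\alpha(r)|<1$, $z_2=\beta(r)e_5$, where

$$\alpha=\frac{g(s)-sg'(m)+(2b-1)s\,(g'(u)-g'(l))}{1-g'(u)},\qquad \beta=\frac{(1-2g'(u))\alpha+g(\alpha)}{2(1-g'(u))}.$$

The table yields

$$0.225<\alpha(0.212)<0.226,\qquad 0.532<\alpha(0.216)<0.534,\qquad \beta(0.216)>0.69.$$

If $|\alpha(r)|\ge1$ for some $r<0.216$, then (c) holds. Otherwise $\beta$ is continuous on $(0,0.216]$ and tends to $0$ as $r\to0$. Then $\beta(r)=r_0$ for some $r<0.216$. At this $r$ we have $\widehat F'(z_2)e_5=(1-g'(r_0))e_5=0$. This proves (c), and also (b) for $R\ge0.216$.

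For $0.212\le R<0.216$, take $r$ slightly below $0.212$. Then $\|x_2\|>0.22>R$. $\diamond$

The next result is the analogue of Smale's $\gamma$-theorem, with $p_n$ in place of $2^n$.

**Corollary 2.7.** *Under the hypotheses of Theorem 2.6(a), if $\delta<r_S=0.1716\ldots/\gamma$, then*

$$\|x_n-x^*\|\le\Big(\frac12\Big)^{p_n-1}\delta\qquad(n\ge0). \tag{2.14}$$

*The number $r_S$ cannot be increased.*

**Proof.** Let $\gamma=1$ and $\mu=\delta/r_S$. Upward rounding in (2.6) at $r=0.172>r_S$ gives:

| $n$ | $s_n$ | $t_n$ | $u_n$ | $b_n$ | $w_n$ |
|---|---|---|---|---|---|
| 0 | | | 0.1720 | 0.4587 | 0.0469 |
| 1 | 0.0867 | 0.0887 | 0.0480 | 0.1034 | 0.0091 |
| 2 | 0.0102 | 0.0013 | 0.0047 | 0.0095 | 0.000016 |

The pair $(r_S,W(r_S))$ is $0.208$-admissible. Lemma 2.3 with $\lambda=\mu$ gives

$$\|x_1\|\le\mu^2r_S/2\le\delta/2,\qquad \|x_2\|\le0.0102\,\mu^5\le\delta/16.$$

Since $W(0.208)>0.076$, it also gives

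$$\|z_2\|\le0.0047\,\mu^5\le0.208\,(\mu/2)^5,\qquad \|v_2\|\le0.000016\,\mu^{12}\le W(0.208)\,(\mu/2)^{12}.$$

Apply Lemma 2.3 again, with $k=2$, $\lambda=\mu/2$ and the pair $(0.208,W(0.208))$. For $n\ge3$ we obtain

$$\|x_n\|\le0.208\,(\mu/2)^{p_n}\le2^{1-p_n}\delta.$$

Finally, if $r_S<r<\bar r$, Lemma 2.4 gives $\delta=r$ and $\|x_1\|=s_1(r)>\delta/2$. $\diamond$

For analytic operators the worst case can be identified at every step. Let $\mathcal T$ be the smallest set that contains three symbols $\tau_1,\tau_2,\tau_3$ and is closed under forming ordered lists $[T_1,\dots,T_k]$ with $k\ge2$. Its elements are ordered rooted trees with labelled leaves. Let $|T|$ be the number of leaves of $T$.

On $E=\ell_1(\mathcal T)$ the brackets extend to multilinear maps satisfying $\|[a_1,\dots,a_k]\|=\prod_i\|a_i\|$. Define

$$F_*=I-G_*,\qquad G_*(a)=\sum_{k\ge2}c_k\,[\underbrace{a,\dots,a}_{k}]. \tag{2.15}$$

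This operator satisfies the analytic $g$-conditions on $U(0,R_g)$. Let $\mathbf x_n(r),\mathbf y_n(r),\mathbf z_n(r)$ be its iterates from $x_0=r\tau_1$, $y_0=r\tau_2$.

Fix a finite $R\le R_g$. Let $\rho_N$ be the supremum of those $r$ for which this iteration is well defined in $U(0,R)$ up to index $N$. The sequence $\rho_N$ is nonincreasing; put $\rho=\lim\rho_N$. By Theorem 2.5, $\rho\ge\min\{R,r_I\}$.

**Theorem 2.8.** *Let $F$ satisfy the analytic $g$-conditions on $U(x^*,R)$.*

*(a) If $\delta\le r<\rho_N$, then (1.2) is well defined in $U(x^*,R)$ up to index $N$, and*

$$\|x_n-x^*\|\le\|\mathbf x_n(r)\|,\qquad\|y_n-x^*\|\le\|\mathbf y_n(r)\|\qquad(0\le n\le N).$$

*All these bounds are attained by $F_*$.*

*(b) The number $\rho$ is the exact convergence radius of this class. If $\delta<\rho$, the method is well defined in $U(x^*,R)$ and converges, with*

$$\|x_n-x^*\|\le R\,(\delta/\rho)^{p_n},\qquad \|y_n-x^*\|\le 3R\,(\delta/\rho)^{p_n}.$$

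*For each $r>\rho$, the iteration for $F_*$ from $r\tau_1,r\tau_2$ is not well defined in $U(0,R)$.*

*(c) In the $\gamma$-case with $0.208\le\gamma R\le1$, we have $0.208\le\gamma\rho<0.216$ and*

$$8^{-1/p_N}\rho_N\le\rho\le\rho_N\qquad(N\ge0).$$

**Proof.** *Step 1: invertibility.* Let $E_0$ be the closed span of the trees not containing $\tau_3$. We claim that, for $z\in E_0\cap U(0,R)$, the operator $F_*'(z)$ is invertible if and only if $\|z\|<r_0$.

Put $B=G_*'(z)$ and $b=g'(\|z\|)$. If $b<1$, the Neumann series gives the inverse, and this inverse preserves $E_0$.

For the converse, note that $Ba$ is the sum of the vectors $c_k[z,\dots,a,\dots,z]$ over all lengths $k$ and all positions of $a$. If $a$ is supported on trees containing $\tau_3$, these vectors have disjoint supports, so $\|Ba\|=b\|a\|$. Hence $\|B^i\tau_3\|=b^i$. The vectors $B^i\tau_3$ also have disjoint supports, since $\tau_3$ occurs in their trees exactly once, at depth $i$.

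Suppose $(I-B)a=\tau_3$. Then $a=\sum_{i<j}B^i\tau_3+B^ja$, and $B^ja$ is supported on trees with more than $j$ leaves. Thus $a=\sum_iB^i\tau_3$ coordinatewise, and $\sum_ib^i=\|a\|<\infty$. So $b<1$, which proves the claim.

By induction, as long as the iteration for $F_*$ is well defined, it stays in $E_0$ and satisfies $\|\mathbf z_n\|<r_0$.

*Step 2: transfer.* Let $\pi:E\to X$ be linear, with $\|\pi\|\le1$ and $\pi\circ G_*=G\circ\pi$ on $U(0,R)$. Differentiating gives $\pi F_*'(z)=F'(\pi z)\pi$.

Suppose that the iteration for $F_*$ is well defined up to index $N$. By Step 1, $\|\pi\mathbf z_n\|<r_0$ for $n\le N$. So $F'(\pi\mathbf z_n)$ is invertible by (2.3), and

$$\pi F_*'(\mathbf z_n)^{-1}=F'(\pi\mathbf z_n)^{-1}\pi.$$

It follows that $\pi\mathbf x_n,\pi\mathbf y_n$ are the iterates for $F$ from $\pi\mathbf x_0,\pi\mathbf y_0$, and that they are well defined up to index $N$.

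*Step 3: scaling.* For $0<\lambda\le1$, apply Step 2 with $F=F_*$ and $\pi T=\lambda^{|T|}T$. This shows that the iteration for $F_*$ is well defined up to index $N$ for every $r<\rho_N$. It also shows that

$$\|\mathbf x_n(\lambda r)\|=\sum_T|\mathbf x_n(r)_T|\,\lambda^{|T|},$$

and likewise for $\mathbf y_n$. By Theorem 2.5, both norms are $O(\lambda^{p_n})$ as $\lambda\to0$. Therefore only trees with $|T|\ge p_n$ occur, and

$$\|\mathbf x_n(\lambda r)\|\le\lambda^{p_n}\|\mathbf x_n(r)\|,\qquad \|\mathbf y_n(\lambda r)\|\le\lambda^{p_n}\|\mathbf y_n(r)\|. \tag{2.16}$$

*Step 4: conclusion.* For (a), we may assume $r>0$. Let $A_k=G^{(k)}(0)/k!$ and define

$$\pi\tau_1=\frac{x_0}r,\quad\pi\tau_2=\frac{y_0}r,\quad\pi\tau_3=0,\quad \pi[T_1,\dots,T_k]=c_k^{-1}A_k(\pi T_1,\dots,\pi T_k).$$

The last value is taken to be $0$ when $c_k=0$, in which case $A_k=0$. By induction, $\|\pi T\|\le1$ for every tree. So $\pi$ extends to $E$ with norm at most $1$, and

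$$\pi G_*(a)=\sum_kA_k(\pi a,\dots,\pi a)=G(\pi a).$$

Step 2 now gives (a).

For (b), let $\delta<r<\rho$. Then $\|\mathbf x_n(r)\|<R$ and $\|\mathbf y_n(r)\|=\|2\mathbf z_n(r)-\mathbf x_n(r)\|<3R$. Combine (a) with (2.16) for $\lambda=\delta/r$, and let $r\to\rho$. Failure for $r>\rho$ follows from the definition of $\rho$.

For (c), the numerical bounds follow from (b) and Theorem 2.6(a), (c). Now let $\gamma=1$ and $r<\rho_N$. Then $\|\mathbf x_N(r)\|<1$ and $\|\mathbf y_N(r)\|<1+2r_0<1.6$. For $\lambda=8^{-1/p_N}$, (2.16) places $\mathbf x_N(\lambda r)$ and $\mathbf y_N(\lambda r)$ in $U(0,0.2)$. By Theorem 2.6(a), the iteration remains well defined from there on. Hence $\lambda r\le\rho$, and we let $r\to\rho_N$. $\diamond$

**Remark 2.9.** The third derivative can be dispensed with at a small cost in the radius. In the $\gamma$-case, let $F$ be only once differentiable on $U(x^*,1/(5\gamma))$, with $F(x^*)=0$ and $F'(x^*)$ invertible. Suppose that, for some symmetric bilinear map $A$ with $\|A\|\le\gamma$,

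$$\|I-F'(x^*)^{-1}F'(x)-2A(x-x^*,\cdot)\|\le h'(\|x-x^*\|)$$

on this ball. Then (2.3) holds for $j=0,1$, and so does (2.4). The induction in Lemma 2.3 uses nothing else.

For $\gamma=1$, (2.4) supplies the initial pair $(u_0,w_0)=(0.2,\,0.0825)$, with $\lambda=5\delta$. This pair gives $s_1<0.189$, $u_1<0.160$ and $w_1<0.092$. Since $(u_1,w_1)$ lies below $(0.1732,\,0.1016)$, the first table shows that the initial pair is $0.2$-admissible. Hence the method converges for all $x_0,y_0\in U(x^*,1/(5\gamma))$, and

$$\|x_n-x^*\|\le\frac{(5\gamma\delta)^{p_n}}{5\gamma}.$$

**Example 2.10.** Let $X=Y=\mathbb R$, $D=(-1,1)$ and

$$F(x)=x-\frac{x^2}{1-x}.$$

This function satisfies the hypotheses of [1] with $x^*=0$ and $\gamma=1$. For $x_0=y_0=r$,

$$x_1=-\frac{r^2}{1-4r+2r^2},\qquad z_1=\frac{(1-2g'(r))\,x_1+g(x_1)}{2(1-g'(r))}.$$

At $r=0.232<r^*$ we get $x_1=-0.2996\ldots$, which lies outside $U(0,r^*)$. This does not depend on the formula for $y_1$.

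At the same $r$ we have $z_1=0.3056\ldots>r_0$. By continuity, some $r<0.232$ gives $z_1=r_0$, and so $F'(z_1)=0$. The method (1.2) therefore breaks down from a starting point inside the ball (1.3). The error estimate in [1, (2.13)] also fails: it would give $|x_1|\le(\frac14+o(1))r^2$ as $r\to0$, whereas $|x_1|\sim r^2$.

For $\gamma=1$ and $R=1$, the radii compare as follows:

$$r_S=0.1716\ldots<r_I=0.1918\ldots<0.208\le\rho<0.216<\frac{5-\sqrt{17}}4=0.2192\ldots<r^*.$$

In particular, under Smale's hypothesis in general Banach spaces, the convergence radius of (1.2) for arbitrary starting pairs is strictly smaller than that of Newton's method.

For the test equation $e^x-1=0$ of [1], with $\gamma=1/2$, Theorem 2.6 gives the radius $0.416$. The radius computed for it in [1] from Werner's theorem is $0.2706\ldots$.
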